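# Differentially Private Hierarchical Clustering, One Edge at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical clustering is often computed from similarity scores that must be kept private. Deng, Gao, Upadhyay, Wang and Zhou (ICLR 2025) showed that when the graph is public and every edge has weight at least $1$, Dasgupta's objective has a polynomial-time, $\varepsilon$-differentially private $O(\log^{1.5}n/\varepsilon)$-approximation by a balanced tree. We give a short proof of this theorem. The noise is analyzed once, on single edges, so no private cut subroutine and no concentration inequality for sums is needed. Apart from basic facts on privacy, the only result we quote is the non-private sparsest cut algorithm of Arora, Rao and Vazirani. As a complement, we derive both lower bounds of Deng et al. from one coupling, and improve the one for balanced sparsest cut by a factor of $\log^2 n$.

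## 1 Introduction

Hierarchical clustering (HC) arranges the vertices of a similarity graph as the leaves of a tree. Dasgupta [Das16] proposed to judge such a tree by charging each edge its weight times the size of the smallest cluster containing it. Without privacy, recursive sparsest cuts approximate this objective within $O(\sqrt{\log n})$ [CC17, CKMM19].

Privacy makes the problem much harder. Imola et al. [IEM+23] proved that edge-level differential privacy (DP) forces an additive error of $\Omega(n^2/\varepsilon)$. Deng et al. [DGU+25] therefore turned to the weight-level model of Sealfon [Sea16], in which only the weights are secret. Their main theorem says that a minimum weight of $1$ allows a purely multiplicative guarantee.

Their proof works cut by cut. It analyzes a private algorithm for balanced sparsest cut, using a tail bound for sums of Laplace variables. It then repeats this analysis on every subgraph met in the recursion, a delicate step because these subgraphs depend on the noise. Finally, it quotes a theorem that turns good balanced cuts into good trees. We know of no other proof in the literature.

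**Our Results.** We prove the theorem without any of these three steps.

> **Result 1** (Informal Statement of Theorem 1). If all weights are at least $1$, a balanced HC tree of cost $O(\log^{1.5}n/\varepsilon)$ times the optimum can be computed in polynomial time under $\varepsilon$-weight DP.

Our exact ratio is $O\big(\sqrt{\log n}\,(1+\log n/\varepsilon)\big)$ for every $\varepsilon>0$, which is $O(\log^{1.5}n/\varepsilon)$ whenever $\varepsilon=O(\log n)$. The same term $1$ arises in [DGU+25, Lemma 3.2], where it is absorbed into the $O(\cdot)$. We keep it because an approximation ratio cannot tend to $0$ as $\varepsilon$ grows.

We also give a short proof of the two lower bounds in [DGU+25]. It is independent of Result 1.

> **Result 2** (Informal Statement of Theorem 2). Without a minimum weight, $\varepsilon$-weight DP forces additive error $\Omega(n^2/\varepsilon)$ for HC and $\Omega(1/\varepsilon)$ for balanced sparsest cut.

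The second bound was $\Omega(1/(\varepsilon\log^2 n))$ in [DGU+25, Theorem 3].

### 1.1 Our Techniques

**Comparing weights instead of cuts.** We keep the perturbation of [DGU+25], which adds Laplace noise and a shift $b=10\ln n/\varepsilon$ to every weight. Such a shift was used earlier for shortest paths [Sea16]. With high probability the new weights $x$ satisfy $w\le x\le w+2b$. This inequality appears in [DGU+25, Appendix C.4], where it is used only to obtain an additive error of $O(n^3\log^{1.5}n/\varepsilon)$.

Our observation is that it gives the main theorem as well. When $w\ge1$ it implies $w\le x\le(1+2b)w$. Dasgupta's cost is a non-negative linear function of the weights, so the costs of all trees are preserved within a factor $1+2b$ simultaneously. It is then irrelevant how the output depends on the noise.

**Balancing at the end.** Since individual cuts no longer matter, we do not need balanced cuts. We run ordinary recursive sparsest cut and rebalance the finished tree, which raises the cost of each edge by a factor of at most $3/2$. The rebalancing repeats the standard walk to the heavier child, used in [Das16, CKMM19] to locate one balanced cut in a tree.

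The guarantee for recursive sparsest cut is due to [CC17, CKMM19], and we prove it in full. Our proof is the argument of Charikar and Chatziafratis [CC17], with their sum over levels replaced by a telescoping sum for each edge.

**The lower bounds.** We put all the weight on a random matching. Any given pair can be forced into the matching by changing two edges, so a private algorithm must treat matched pairs much like arbitrary pairs. This is a version of the usual reconstruction argument [Sea16, IPR26].

## 2 Preliminaries

Let $G=(V,E)$ be a simple graph with $n\ge2$ vertices. For weights $x:E\to\mathbb R_{\ge0}$, we write $x(F)$ for the total weight of $F\subseteq E$, and $x(A,B)$ for the total weight between disjoint sets $A,B\subseteq V$.

**Definition 1** (Sparsest cut). For $H\subseteq V$ with $|H|\ge2$, let
$$\phi_x(H)=\min_{S\subseteq H,\ 1\le|S|\le|H|/2}\frac{x(S,H\setminus S)}{|S|}.$$
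The ratio is the *sparsity* of $S$ in $H$. A set in this range with sparsity at most $\alpha\,\phi_x(H)$ is an *$\alpha$-approximate sparsest cut* of $H$.

**Proposition 2.1** ([ARV09]). For non-negative weights, an $\alpha$-approximate sparsest cut with $\alpha=O(\sqrt{\log n})$ can be found in randomized polynomial time.

By repeating this algorithm and keeping the best set, we may assume that each call fails with probability at most $n^{-10}$. A failed call still returns some set with $1\le|S|\le|H|/2$.

**Definition 2** (HC trees and Dasgupta's objective [Das16]). An *HC tree* $\mathcal T$ is a rooted tree with leaf set $V$. The leaves below a node form a *cluster*. For a pair of vertices $e$, let $s_{\mathcal T}(e)$ be the size of the smallest cluster containing $e$. Put
$$\mathsf{cost}_x(\mathcal T)=\sum_{e\in E}x(e)\,s_{\mathcal T}(e),\qquad \mathsf{OPT}_x=\min_{\mathcal T}\mathsf{cost}_x(\mathcal T).$$
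The tree is *balanced* if it is binary and every child holds at least a third of the leaves of its parent.

**Definition 3** (Weight-level DP [Sea16]). An algorithm $\mathcal A$ on a public graph $G$ is *$\varepsilon$-weight DP* if
$$\Pr[\mathcal A(w)\in\mathcal C]\le\exp(\varepsilon)\Pr[\mathcal A(w')\in\mathcal C]$$
for all output sets $\mathcal C$ and all $w,w':E\to\mathbb R_{\ge0}$ with $\|w-w'\|_1\le1$.

A variable $Z\sim\mathsf{Lap}(1/\varepsilon)$ has density $\frac\varepsilon2\exp(-\varepsilon|z|)$, so $\Pr[|Z|>t]=\exp(-\varepsilon t)$ for $t\ge0$. As in [DGU+25], we assume it can be sampled exactly.

**Proposition 2.2** (Laplace mechanism and post-processing [DMNS06, DR14]). Let $Z\in\mathbb R^E$ have independent $\mathsf{Lap}(1/\varepsilon)$ entries. An algorithm that accesses $w$ only through $w+Z$ is $\varepsilon$-weight DP.

## 3 Private Algorithm for Hierarchical Clustering

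We now state the main theorem of [DGU+25] with explicit constants. Throughout, $\alpha=O(\sqrt{\log n})$ is the factor in Proposition 2.1.

**Theorem 1** (Formalization of Result 1). *For every $\varepsilon>0$ there is a polynomial-time $\varepsilon$-weight DP algorithm that always outputs a balanced HC tree $\mathcal T$. If $w(e)\ge1$ for all $e\in E$, then with probability at least $1-n^{-8}$,*
$$\mathsf{cost}_w(\mathcal T)\le6\alpha\Big(1+\frac{20\ln n}{\varepsilon}\Big)\cdot\mathsf{OPT}_w .$$

The graph need not be connected. Section 3.1 builds a good balanced tree without privacy, and Section 3.2 adds the noise.

### 3.1 A Polynomial-time Algorithm for Balanced HC Trees

The first procedure is Dasgupta's [Das16].

> **RecursiveCut**
>
> **Input:** Weights $x\ge0$.
>
> Start with $H=V$. If $|H|\ge2$, find an $\alpha$-approximate sparsest cut $S_H$ of $H$, and recurse on $S_H$ and $H\setminus S_H$.

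**Lemma 3.1** (cf. [CC17, CKMM19]). *The tree $\mathcal T_0$ built by RecursiveCut satisfies $\mathsf{cost}_x(\mathcal T_0)\le4\alpha\cdot\mathsf{cost}_x(\mathcal T^*)$ for every HC tree $\mathcal T^*$.*

*Proof.* For a cluster $H$ of $\mathcal T_0$ with $|H|\ge2$, let $F_H$ be the set of edges $e\subseteq H$ with $s_{\mathcal T^*}(e)>|H|/2$. The maximal clusters of $\mathcal T^*$ of size at most $|H|/2$ divide $H$ into parts $P$ of size at most $|H|/2$. Every edge between two different parts lies in $F_H$. Hence
$$|H|\,\phi_x(H)=\sum_P|P|\,\phi_x(H)\le\sum_Px(P,H\setminus P)\le2\,x(F_H).$$
Since $x(S_H,H\setminus S_H)\le\alpha\,|S_H|\,\phi_x(H)$, we get
$$\mathsf{cost}_x(\mathcal T_0)=\sum_H|H|\,x(S_H,H\setminus S_H)\le2\alpha\sum_H|S_H|\,x(F_H)=2\alpha\sum_{e\in E}x(e)\sum_{H:\,e\in F_H}|S_H|.$$

Fix $e$. The clusters $H$ with $e\in F_H$ are nested, and all have size less than $2s_{\mathcal T^*}(e)$. Passing from one such $H$ to the next smaller one (or, from the last, to $\emptyset$) discards at least $|S_H|$ vertices, because $S_H$ is the smaller child of $H$. So the inner sum is at most $2s_{\mathcal T^*}(e)$. $\square$

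The second procedure does not look at the weights.

> **Rebalance**
>
> **Input:** A binary HC tree $\mathcal T_0$.
>
> Start with $H=V$. If $|H|\ge2$:
> 1. Walk down from the root of $\mathcal T_0$, always to a child containing the most vertices of $H$. Stop at the first cluster $C$ with $|C\cap H|\le\frac23|H|$.
> 2. Split $H$ into $H\cap C$ and $H\setminus C$, and recurse on both.

**Lemma 3.2.** *The tree $\mathcal T$ built by Rebalance is balanced, and $s_{\mathcal T}(e)\le\frac32s_{\mathcal T_0}(e)$ for every pair $e$.*

*Proof.* The walk does not stop at the root, and it stops at a leaf at the latest. The parent $C'$ of $C$ contains more than $\frac23|H|$ vertices of $H$, and $C$ contains at least half of them. Thus $\frac13|H|<|C\cap H|\le\frac23|H|$.

A pair $e$ separated by this split has exactly one vertex in $C$. Every cluster of $\mathcal T_0$ containing $e$ therefore contains $C'$, and so $s_{\mathcal T_0}(e)\ge|C'|>\frac23|H|=\frac23s_{\mathcal T}(e)$. $\square$

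### 3.2 The Complete $\varepsilon$-DP Algorithm

> **PrivateTree**
>
> **Input:** Graph $G=(V,E)$, weights $w$, privacy parameter $\varepsilon>0$.
> 1. Let $b=10\ln n/\varepsilon$. For each edge $e$, independently draw $Z_e\sim\mathsf{Lap}(1/\varepsilon)$ and set $x(e)=\max\{0,\ w(e)+Z_e+b\}$.
> 2. Compute $\mathcal T_0=\text{RecursiveCut}(x)$ and output $\mathcal T=\text{Rebalance}(\mathcal T_0)$.

*Proof of Theorem 1.* The algorithm calls Proposition 2.1 exactly $n-1$ times and makes $n-1$ walks, so it runs in polynomial time. Its output is balanced by Lemma 3.2.

**Privacy guarantee.** The weights are accessed only through $w+Z$, so Proposition 2.2 applies.

**Multiplicative approximation guarantee.** Each event $|Z_e|>b$ has probability $n^{-10}$, and each call fails with probability at most $n^{-10}$. There are at most $n^2$ such events, so with probability at least $1-n^{-8}$ none occurs. In that case every edge satisfies
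$$w(e)\le x(e)\le w(e)+2b\le(1+2b)\,w(e),\tag{1}$$
where the last step uses $w(e)\ge1$. Let $\mathcal T^*$ be optimal for $w$. Then
$$
\begin{aligned}
\mathsf{cost}_w(\mathcal T)&\le\tfrac32\,\mathsf{cost}_x(\mathcal T_0)&&\text{(by Lemma 3.2 and }w\le x)\\
&\le6\alpha\cdot\mathsf{cost}_x(\mathcal T^*)&&\text{(by Lemma 3.1)}\\
&\le6\alpha\,(1+2b)\cdot\mathsf{OPT}_w&&\text{(by }x\le(1+2b)w).\qquad\square
\end{aligned}
$$

**Remark 3.3.** The same three lines give several variants that are treated separately in [DGU+25, Appendix C].

- If the minimum weight is $\mu>0$, the last factor in (1) becomes $1+2b/\mu$.
- If exponential time is allowed, we may take $\alpha=1$, and the ratio becomes $O(1+\log n/\varepsilon)$.
- For arbitrary $w\ge0$, omitting the last step of (1) gives $\mathsf{cost}_w(\mathcal T)\le6\alpha\,(\mathsf{OPT}_w+2bn|E|)$.

## 4 Lower Bounds with Weight-DP

In this section the weights are arbitrary non-negative numbers.

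**Theorem 2** (Formalization of Result 2). *Let $0<\varepsilon\le1$, let $n$ be sufficiently large, and let $\mathcal A$ be $\varepsilon$-weight DP on the complete graph $K_n$.*

1. *If $\mathcal A$ outputs HC trees, then some $w$ has $\mathsf{OPT}_w\le n/\varepsilon$ and $\mathbb E[\mathsf{cost}_w(\mathcal A(w))]=\Omega(n^2/\varepsilon)$.*
2. *Suppose $\mathcal A$ outputs sets $S$ with $\gamma n\le|S|\le n/2$, for a constant $\gamma\in(0,\frac12)$. Then for some $w$ the output has expected sparsity $\Omega(1/\varepsilon)$, although every size in this range admits a set of sparsity $O(1/(\varepsilon n))$.*

**The hard family of graphs.** Let $k=\lfloor n/2\rfloor$ and $W=1/(4\varepsilon)$, and fix $U\subseteq V$ with $|U|=2k$. For a perfect matching $M$ of $U$, let $w_M$ equal $W$ on $M$ and $0$ elsewhere. Sums over $e$ below range over pairs in $U$.

**Lemma 4.1.** *Suppose each output $y$ of $\mathcal A$ is assigned numbers $c_e(y)\ge0$ with $\sum_ec_e(y)\ge L$. Then some $M$ satisfies*
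$$\mathbb E\Big[\sum_ew_M(e)\,c_e(\mathcal A(w_M))\Big]\ge\frac{L}{30\,\varepsilon n}.$$

*Proof.* Choose $M$ uniformly and fix $e=\{u,v\}$. Obtain $M^e$ from $M$ by exchanging the roles of $v$ and the partner of $u$. Each matching containing $e$ has exactly $2k-1$ preimages, one for each possible partner of $u$. So $M^e$ is uniform among the matchings containing $e$, and $\Pr[e\in M]=1/(2k-1)\ge1/n$.

At most two edges are replaced, so $\|w_M-w_{M^e}\|_1\le4W=1/\varepsilon$. Applying Definition 3 along $\lceil1/\varepsilon\rceil\le2/\varepsilon$ equal steps between these weights gives
$$\mathbb E[c_e(\mathcal A(w_M))\mid e\in M]=\mathbb E[c_e(\mathcal A(w_{M^e}))]\ge\exp(-2)\,\mathbb E[c_e(\mathcal A(w_M))].$$
Multiply by $W\Pr[e\in M]$ and sum over $e$. Since $4\exp(2)<30$, the claimed bound holds on average over $M$, and hence for some $M$. $\square$

*Proof of Theorem 2.* For part 1, take $c_e(\mathcal T)=s_{\mathcal T}(e)$. Every triple of vertices contains a pair whose smallest cluster includes the third vertex. So Lemma 4.1 applies with $L=\binom{2k}{3}=\Omega(n^3)$. On the other hand, a tree in which every matched pair is a cluster costs $2kW\le n/\varepsilon$.

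For part 2, take $c_e(S)=1/|S|$ if $e$ has exactly one vertex in $S$, and $c_e(S)=0$ otherwise. For large $n$ we have $2\le|S|\le k$, so
$$\sum_ec_e(S)=\frac{|S\cap U|\,|U\setminus S|}{|S|}\ge\frac{(|S|-1)\,k}{|S|}\ge\frac k2.$$
Lemma 4.1 gives expected sparsity $\Omega(1/\varepsilon)$. On the other hand, for each permitted size some set cuts at most one edge of $M$, and its sparsity is at most $W/(\gamma n)$. $\square$

## 5 Conclusion and Discussion

With a minimum weight of $1$, the entire effect of privacy on the algorithm is captured by inequality (1). The rest of the proof concerns ordinary, non-private trees.

**Limitation and open problems.** We simplify the upper bound of [DGU+25] but do not improve its order. A better non-private HC algorithm would improve Theorem 1 at once, since it can replace RecursiveCut in Section 3.2. We do not address the question, raised in [DGU+25], of whether approximate DP allows a better ratio.

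## A Additional Related Work

**Balanced HC trees.** It was already known that restricting to balanced trees loses only a constant factor, and that an $O(\sqrt{\log n})$-approximate balanced tree can be found in polynomial time [CC17; ACL+22, Lemma 2.9 and Proposition 2.10]. Those proofs use recursive balanced cuts. A reader willing to quote this result, as [DGU+25] quote their Propositions 2.1 and 3.1, needs only Section 3.2.

**Recent work on private HC.** Eliáš et al. [EKK+26] obtain a polynomial-time HC algorithm from private synthetic graphs. It satisfies approximate edge-level DP, whereas Theorem 1 concerns pure DP with no additive error. Imola, Pagh and Retschmeier [IPR26] use sparse random weights to extend the $\Omega(n^2/\varepsilon)$ lower bound to approximate DP and to bounded-degree expanders. Part 1 of Theorem 2 covers only the original setting of [DGU+25].
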